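# Finitely many cumulant matrices solve multidimensional ICA for uniform and log-polynomial sources on convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether finitely many orders of cumulant matrices can separate vector sources of unknown dimensions. Each source is supported on an arbitrary, unknown convex body of dimension at most $d$, where its log-density is a polynomial of bounded degree and bounded oscillation. First, it is proved that cumulants up to an order depending only on these three bounds decide independence exactly, with a stability estimate. Second, for uniform sources, order $O(d^2)$ is shown to suffice, and order $O(d^{3/2})$ if the bodies are centrally symmetric. Third, the number, dimensions and subspaces of irreducible sources in a noiseless invertible mixture are obtained from one linear system. Finally, an order at least proportional to $d$ is shown to be necessary, even for symmetric uniform sources. Orders up to 5 already fail in dimension 5.

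*Keywords:* Multidimensional independent component analysis; higher-order cumulants; joint block-diagonalization; irreducibility; convex bodies.

## 1. Introduction

Multidimensional independent component analysis (MICA), introduced by Cardoso [5], relaxes ICA [7] by gathering dependent signals into vector sources. The model is

$$\mathbf x=\mathbf A\mathbf s=\mathbf A_1\mathbf s_1+\dots+\mathbf A_p\mathbf s_p\in\mathbb R^n, \tag{1}$$

where $\mathbf A$ is invertible and the sources $\mathbf s_i\in\mathbb R^{n_i}$ are independent. Neither $p$ nor the $n_i$ are known. The decomposition is essentially unique when the sources are irreducible [18, 10]. Following JADE [6], Theis [18] proposed to compute it by joint block-diagonalization (JBD) of fourth-order cumulant matrices. Ould-Baba, Antoni and Robin [15] proved that cumulant matrices of every order are block-diagonal in the source basis, and proposed to combine several orders.

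Their theorem says that sources produce blocks. Separation also needs the converse. If the cumulant matrices of an irreducible source split further, JBD cuts that source into dependent pieces and reports wrong dimensions. In [15], irreducibility is certified by a rank condition, which is noted there to be sufficient only. Other studies identify the blocks of given matrices or tensors [14, 4, 9], which leaves open whether those blocks are independent. For unrestricted distributions, no finite order guarantees that they are.

Finite-order criteria are known when the dependence has a built-in sign. Order 2 suffices under positive or negative dependence [11], and order 4 for infinitely divisible laws [16]. Uniform laws on convex bodies are the maximum-entropy models of signals with convex amplitude constraints, and contain the parallelepiped problem of [8]. Their squared coordinates are negatively correlated in some cases [2], but not in general [1]. Some convex bodies are determined by finitely many moments, but the order needed depends on the body [13]. Two questions therefore arise:

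- Is there an order, fixed in advance, at which JBD separates sources with arbitrary convex supports?
- How must this order grow with the source dimensions?

The first question is answered positively here, for uniform sources and for the larger class of subsection 2.2. This class is infinite-dimensional, and neither genericity nor smoothness of the boundary is assumed. Nevertheless, finitely many equations force exact independence. For uniform sources of dimension $d$, the required order lies between $cd$ and $Cd^2$. It is of order exactly $d$ for bodies within a fixed factor of a product of two balls. The main tool is a polynomial correlation inequality, valid for every convex body and strict unless the body is a product.

Section 2 sets out the assumptions. Sections 3 and 4 establish the inequality. Section 5 contains the main results, which section 6 applies to the separation and sizing of sources. Section 7 gives the lower bounds. Proofs are in the Appendices.

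## 2. Generalities

### 2.1. Irreducibility and cumulant matrices

**Definition 1** ([18, 10]). A random vector is *reducible* if an invertible linear map transforms it into two independent subvectors of positive dimensions. Otherwise it is *irreducible*.

As in [15], let $\mathcal M^{(l)}$ be the family of the $n^{l-2}$ contracted cumulant matrices

$$\big(\operatorname{cum}(x_{i_1},\dots,x_{i_{l-2}},x_i,x_j)\big)_{i,j=1}^n,\qquad 1\le i_1,\dots,i_{l-2}\le n .$$

### 2.2. Assumptions

A convex body is a compact convex set with nonempty interior.

**Definition 2.** The class $\mathcal D(d,m,M)$ consists of the probability densities $e^V1_K$, where $K\subset\mathbb R^d$ is a convex body and $V$ is a polynomial of degree at most $m$ with $\max_KV-\min_KV\le M$.

The class is invariant under invertible affine maps. The case $m=M=0$ gives the uniform laws, and $m=2$ covers truncated Gaussian laws. Both $K$ and $V$ are unknown.

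### 2.3. Notations

A candidate splitting of one source is written $(X,Y)\in\mathbb R^a\times\mathbb R^b$, with $a,b\ge1$ and $a+b=d$. Two measures of dependence are compared:

- $\tau$ is the total variation distance between the law of $(X,Y)$ and the product of its marginals;
- $\Delta_r$ is the largest absolute value of a cumulant of order at most $r$ involving coordinates of both $X$ and $Y$.

Let $B_a$ be the Euclidean unit ball of $\mathbb R^a$. The shape of the support is controlled by the condition

$$B_a\times B_b\subset K\subset\kappa\,(B_a\times B_b). \tag{$S_\kappa$}$$

Under this condition, the moment–cumulant formula gives

$$|\operatorname{Cov}(f(X),g(Y))|\le C(d,\kappa,r)\,\Delta_r\,\|f\|_\infty\|g\|_\infty \tag{2}$$

for polynomials with $\deg f+\deg g\le r$. Norms of functions are taken on $\kappa B_a$ and $\kappa B_b$. The volume of a set $E$ is written $|E|$.

### 2.4. Whitening

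A vector is *standardized* if it has zero mean and identity covariance. After whitening, the sources in (1) are standardized and $\mathbf A$ is orthogonal. Whitening also controls the support.

**Lemma 1.** *Let $(X,Y)$ be standardized, with law in $\mathcal D(d,m,M)$ and support $K$.*

(i) *For every linear form $\xi$ of $(X,Y)$ and every integer $k\ge d+M$, one has $\|\xi\|_{L^\infty}\le4\|\xi\|_{L^{2k}}$.*

(ii) *After a dilation depending only on $d$ and $M$, condition $(S_\kappa)$ holds with $\kappa=\kappa(d,M)$. For uniform laws one may take $\kappa=\sqrt2\,d$.*

(iii) *Suppose the law is uniform, $K=-K$, and $\Delta_{2d}\le c(d)$ for a suitable $c(d)>0$. Then $(S_\kappa)$ holds with $\kappa=10\sqrt d$ after separate linear changes of $X$ and $Y$. These maps and their inverses are bounded in terms of $d$.*

*Proof.* See Appendix A. □

## 3. Planar sections of a convex support

In this section and the next, $K$ satisfies $(S_{\kappa/2})$, with $\kappa\ge2$. Its central sections are

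$$K_1=\{x:(x,0)\in K\},\qquad K_2=\{y:(0,y)\in K\}.$$

For unit vectors $\theta\in\mathbb R^a$ and $\varphi\in\mathbb R^b$, let $\rho=\rho(\theta)$ and $\sigma=\sigma(\varphi)$ be the radial functions of $K_1$ and $K_2$. They lie in $[1,\kappa/2]$. Put

$$L=\{(s,t)\in[0,\kappa]^2:(s\theta,t\varphi)\in K\}.$$

Choose a linear form that is at most 1 on $K$ and equals 1 at $(\rho\theta,0)$. Taking the one of least norm makes the choice measurable. Let $\beta(\theta)$ be its $y$-component, so that $|\beta(\theta)|\le1$. Define $\alpha(\varphi)$ in the same way as the $x$-component of a supporting form at $(0,\sigma\varphi)$. With the slopes

$$u=-\langle\beta(\theta),\varphi\rangle,\qquad v=-\langle\alpha(\varphi),\theta\rangle,$$

one has

$$L\subset W:=\{(s,t)\in[0,\kappa]^2:\ s\le\rho(1+ut),\ t\le\sigma(1+vs)\}.$$

**Definition 3** (defect). Set

$$D_{\theta\varphi}=u^2+v^2+|W\setminus L|,\qquad D=\iint D_{\theta\varphi}\,d\theta\,d\varphi .$$

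The integrals use surface measure, which is counting measure in dimension one.

The symmetric difference between $L$ and $[0,\rho]\times[0,\sigma]$ has area at most $|W\setminus L|+\kappa^3(|u|+|v|)$. Polar coordinates and the Cauchy–Schwarz inequality give

$$|K\,\triangle\,(K_1\times K_2)|\le C(d,\kappa)\sqrt D. \tag{3}$$

For functions $f,g$ on $[0,\kappa]$, define the remainder

$$R(f,g)=\int_Lf(s)g(t)-\int_0^\rho f\int_0^\sigma g-u\rho f(\rho)\int_0^\sigma tg(t)\,dt-v\sigma g(\sigma)\int_0^\rho sf(s)\,ds .$$

The *profiles* of functions $F$ on $\mathbb R^a$ and $G$ on $\mathbb R^b$ are $F_\theta(s)=s^{a-1}F(s\theta)$ and $G_\varphi(t)=t^{b-1}G(t\varphi)$. Since $u$ is linear in $\varphi$, the third term of $R(F_\theta,G_\varphi)$ integrates to a linear function of $\int_{K_2}yG$. Likewise, the fourth integrates to a linear function of $\int_{K_1}xF$. Hence, if

$$\int_{K_1}F=0,\qquad\int_{K_1}xF=0,\qquad\int_{K_2}yG=0, \tag{4}$$

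then

$$\int_KF(x)G(y)=\iint R(F_\theta,G_\varphi)\,d\theta\,d\varphi. \tag{5}$$

**Definition 4.** A function $f\in C^1[0,\kappa]$ is *admissible* if

$$1\le f\le4,\qquad-4\le f'\le-\frac1{4\kappa^2}\qquad\text{on }[\tfrac14,\kappa], \tag{6}$$

and if every continuous, convex, nondecreasing function $\zeta$ on $[0,\frac12]$ with $\zeta(0)=0$ satisfies

$$\int_0^{1/2}f\zeta\ \ge\ \frac12\int_{1/4}^{1/2}\zeta+4000\,\kappa^7\inf_{0<t\le1/2}\frac{\zeta(t)}{t^2}. \tag{7}$$

**Lemma 2.** (a) *For all $f,g\in C^1[0,\kappa]$, one has $|R(f,g)|\le C(\kappa)\|f\|_{C^1}\|g\|_{C^1}D_{\theta\varphi}$.*

(b) *If $f$ and $g$ are admissible, then $R(f,g)\le-\frac14D_{\theta\varphi}$.*

*Proof.* See Appendix B. □

## 4. A polynomial correlation inequality

Admissible profiles can be realized by polynomials of controlled degree.

**Proposition 3.** *There are polynomials $N,P$ on $\mathbb R^a$ and $Q$ on $\mathbb R^b$, of degree at most $C\kappa(d+\log\kappa)$ with $C$ absolute, such that $(P,Q)$ satisfies (4) and*

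$$\int_KP(x)Q(y)\le-\frac D4. \tag{8}$$

*The polynomial $N$ is nonnegative, nonzero, and depends only on $a,d,\kappa$. The coefficients of $P$ and $Q$ are bounded in terms of $d,\kappa$. Moreover, $Q$ can be required to satisfy either one of*

$$\int_KN(x)Q(y)=0,\qquad\int_{K_2}Q=0. \tag{9}$$

*Proof.* See Appendix C. □

## 5. Independence from finitely many orders

**Theorem 4** (finite order). *For all $d,m,M$ there are $r$ and $C$ such that every standardized vector $(X,Y)$ with law in $\mathcal D(d,m,M)$ satisfies*

$$\tau\le C\sqrt{\Delta_r}. \tag{10}$$

*In particular, for any law in $\mathcal D(d,m,M)$, the blocks $X$ and $Y$ are independent if and only if their cross-cumulants vanish up to order $r$.*

*Proof.* See Appendix E. □

That proof uses compactness and gives no value of $r$. For uniform laws the order is polynomial in $d$.

**Theorem 5** (uniform sources). *There is an absolute constant $C_0$ such that (10) holds for the uniform law on a convex body $K\subset\mathbb R^d$ in each of the following cases:*

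(i) *$K$ satisfies $(S_\kappa)$ and $r\ge C_0\kappa(d+\log\kappa)$, with $C=C(d,\kappa)$;*

(ii) *the law is standardized and $r\ge C_0d^2$, with $C=C(d)$;*

(iii) *the law is standardized, $K=-K$ and $r\ge C_0d^{3/2}$, with $C=C(d)$.*

*In each case, $\Delta_r=0$ holds if and only if $K$ is the product of a body in $\mathbb R^a$ and a body in $\mathbb R^b$.*

*Proof.* See Appendix D. □

## 6. Separation and automatic sizing of sources

Blocks can be computed from the matrices that commute with a given family, as in Maehara and Murota [14]. For symmetric $n\times n$ matrices $\mathbf Z$, put

$$\mathcal L_r(\mathbf Z)=\sum_{l=3}^r\ \sum_{\mathbf Q\in\mathcal M^{(l)}}\|\mathbf Z\mathbf Q-\mathbf Q\mathbf Z\|_F^2 .$$

Let $\tau_*$ be the least value of $\tau$ over all orthogonal splittings of all sources, with $\tau_*=1$ if all sources are scalar. It is positive for irreducible sources with densities, because the orthogonal group is compact and acts continuously on $L^1$.

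**Theorem 6** (JBD solves MICA). *For all $d,m,M$ there are $r_0$ and $c>0$ with the following property. In the whitened model (1), let each source be irreducible, with $n_i\le d$ and law in $\mathcal D(n_i,m,M)$. Then, for $r\ge r_0$,*

$$\ker\mathcal L_r=\operatorname{span}\{\mathbf A_1\mathbf A_1',\dots,\mathbf A_p\mathbf A_p'\},\qquad\mathcal L_r(\mathbf Z)\ge c\,\tau_*^4\operatorname{dist}_F(\mathbf Z,\ker\mathcal L_r)^2. \tag{11}$$

*One may take $r_0=O(d^2)$ for uniform sources, and $r_0=O(d^{3/2})$ for centrally symmetric uniform sources.*

*Proof.* See Appendix F. □

Neither $r_0$ nor $c$ depends on the number of sources. The orthogonal projector onto any common invariant subspace lies in $\ker\mathcal L_r$. Thus the finest orthogonal JBD of $\mathcal M^{(3)},\dots,\mathcal M^{(r)}$ is unique, and its blocks are exactly the sources. No rank condition is needed, and dimensions may coincide.

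**Algorithm 1** (from exact cumulants).

- Whiten the observations and form $\mathcal M^{(3)},\dots,\mathcal M^{(r_0)}$.
- Solve the linear system $\mathbf Z\mathbf Q=\mathbf Q\mathbf Z$ for symmetric $\mathbf Z$. The solution space has dimension $p$.
- Diagonalize a Gaussian random solution. Almost surely, its eigenspaces are the source subspaces and its multiplicities are $n_1,\dots,n_p$.

For fixed $d,m,M$, the size of this system is polynomial in $n$.

## 7. On the need for high orders

Say that a convex body $K_0=-K_0\subset\mathbb R^a$ has property $(P_r)$ if every nonzero even polynomial of degree at most $r$ with zero integral over $K_0$ takes a negative value on $\partial K_0$.

**Lemma 7.** *Let $a\ge2$ and let $K_0$ have property $(P_r)$. Arbitrarily close to $K_0\times[-1,1]$ there is a convex body $K$, invariant under $x\mapsto-x$ and under $y\mapsto-y$, whose uniform law is irreducible and for which $\mathbb E[f(X)\mid Y]$ is constant for every polynomial $f$ of degree at most $r$.*

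**Theorem 8** (lower bound). *There is an absolute $c>0$ such that, for all large $d$, some centrally symmetric convex body in $\mathbb R^{d-1}\times\mathbb R$ satisfies $(S_3)$, has an irreducible uniform law, and has $\Delta_{\lfloor cd\rfloor}=0$. In $\mathbb R^4\times\mathbb R$, there is a convex body with an irreducible uniform law and $\Delta_5=0$.*

*Proofs.* See Appendix G. □

On these sources, JBD at the stated orders reports a splitting that does not exist. Together, Theorems 5(i) and 8 show that, for each fixed $\kappa\ge3$, the order needed for uniform laws under $(S_\kappa)$ is $\Theta(d)$.

*Remark.* Theorem 4 needs a restriction on the density as well as on the support.

- Let $\Lambda$ be the Legendre polynomial of degree $r$. For small $\eta>0$, the density $(1+\eta\Lambda(x)\Lambda(y))/4$ on $[-1,1]^2$ is smooth and nearly uniform. It has dependent coordinates, yet $\Delta_r=0$.
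- Split $[0,2^{r+1})$ into sets $E,E'$ according to the parity of the binary digit sum of the integer part. By Prouhet's identity, their moments agree up to order $r$. The uniform law on the nonconvex set $(E\times E)\cup(E'\times E')$ has dependent coordinates, yet $\Delta_r=0$.

## 8. Conclusion

For sources on convex bodies with polynomial log-densities of bounded degree and oscillation, the block-diagonalization theorem of [15] has a converse at finite order. Joint block-diagonalization then returns the number, the dimensions and the subspaces of the sources. The order does not depend on the shapes of the supports, but it must grow at least linearly with the source dimension. These are identifiability and stability results, and their constants have not been optimized for practical use. The exact growth rate for general uniform sources, between $d$ and $d^2$, remains open.

## Appendix A. Proof of Lemma 1

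(i) Let $z\in K$ maximize $|\xi|$. On $\frac34z+\frac14K\subset K$ one has $|\xi|\ge\|\xi\|_{L^\infty}/2$. This set has probability at least $e^{-M}4^{-d}\ge4^{-k}$, which gives the claim.

(ii) Let $\xi$ be a unit linear form. The same set gives $1=\mathbb E\xi^2\ge e^{-M}4^{-d-1}\|\xi\|_{L^\infty}^2$, which bounds the outer radius. Next, the range of $\xi$ has length at least 2, since its variance is 1. If $z$ minimizes $\xi$, then $\max_K\xi-\xi\ge1$ on $\frac12z+\frac12K$. Taking expectations gives $\max_K\xi\ge e^{-M}2^{-d}$, which bounds the inner radius about the origin.

For standardized uniform laws, [12, Theorem 4.1] states that
$$\sqrt{(d+2)/d}\,B_d\subset K\subset\sqrt{d(d+2)}\,B_d.$$
It remains to use $B_d\subset B_a\times B_b\subset\sqrt2B_d$.

(iii) Let $\xi_1,\xi_2$ be linear forms of $X,Y$ respectively. Their odd moments vanish. Expand $(\xi_1+\xi_2)^{2d}$ and apply (2). Since $\|\xi_i\|_{L^{2d}}$ is at least the norm of the coefficient vector of $\xi_i$, for $c(d)$ small one obtains

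$$\mathbb E(\xi_1+\xi_2)^{2d}\ge\tfrac12\big(\mathbb E\xi_1^{2d}+\mathbb E\xi_2^{2d}\big).$$

By (i), $\|\xi_1+\xi_2\|_{L^\infty}\ge\frac15\max_i\|\xi_i\|_{L^\infty}$. Let $\Pi_1,\Pi_2$ be the projections of $K$ onto the two blocks. Comparing support functions gives

$$\tfrac1{10}(\Pi_1\times\Pi_2)\subset K\subset\Pi_1\times\Pi_2.$$

By John's theorem [17], each $\Pi_i$ has a linear image lying between the unit ball and $\sqrt d$ times that ball. The bounds on the maps follow from (ii). □

## Appendix B. Proof of Lemma 2

Write $f=f^-+f^+$, where $f^-=f1_{[0,1/2]}$, and likewise for $g$. The form $R$ is bilinear. Since $[0,1]^2\subset L$ and $\rho,\sigma\ge1$, one has $R(f^-,g^-)=0$.

Put $\Phi(z)=\int_{1/2}^zf$, and let $\|f\|$ be the larger of $\sup|f|$ and $\sup|f'|$ on $[\frac12,\kappa]$. Call the slopes *small* if $|u|,|v|\le1/(2\kappa)$. In that case $\rho(1+ut)$ and $\sigma(1+vs)$ stay in $[\frac12,\kappa]$ for $s,t\in[0,\kappa]$.

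*The corner.* Let $\Gamma=(\frac12,\kappa]^2$, and let $R_W$ be $R(f^+,g^+)$ with $L$ replaced by $W$. Then

$$R(f^+,g^+)=R_W-\int_{\Gamma\cap(W\setminus L)}fg,\qquad|R_W|\le12\kappa^5\|f\|\|g\|(u^2+v^2). \tag{B.1}$$

To prove the bound, suppose first that the slopes are not small. The four terms of $R_W$ total at most $3\kappa^3\|f\|\|g\|$, and $4\kappa^2(u^2+v^2)\ge1$.

For small slopes, write $1_W=(1_{s\le\rho}+i_1)(1_{t\le\sigma}+i_2)$ on $\Gamma$, where $i_1=1_{s\le\rho(1+ut)}-1_{s\le\rho}$ and $i_2$ is defined symmetrically. Then $R_W$ is the sum of $\int_\Gamma i_1i_2fg$, of

$$\int_{1/2}^\sigma g(t)\big[\Phi(\rho+\rho ut)-\Phi(\rho)-f(\rho)\rho ut\big]\,dt,$$

and of the symmetric term. The product $i_1i_2$ is supported in a rectangle of area at most $\kappa^4|uv|$. Taylor's formula bounds the other two terms together by $\kappa^5\|f\|\|g\|(u^2+v^2)/6$. This proves (B.1).

*The strips.* For $t\le\frac12$, the slice of $L$ at height $t$ is an interval $[0,\rho_t]$. Here $\rho_t\ge1$ is continuous and concave in $t$, and $\rho_0=\rho$. Put

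$$\delta(t)=\rho(1+ut)-\rho_t\in[0,\kappa].$$

Then

$$\int_0^{1/2}\delta\ge|(W\setminus L)\cap\{t\le\tfrac12\}|, \tag{B.2}$$

with equality for small slopes. By the definition of $R$, one has $R(f^+,g^-)=-\int_0^{1/2}g\zeta$, where

$$\begin{aligned}\zeta(t)&=\Phi(\rho)+f(\rho)\rho ut-\Phi(\rho_t)\\&=\big[\Phi(\rho)+f(\rho)(\rho_t-\rho)-\Phi(\rho_t)\big]+f(\rho)\delta(t).\end{aligned} \tag{B.3}$$

The term $R(f^-,g^+)$ is symmetric.

*Part (a).* If the slopes are not small, then $D_{\theta\varphi}\ge1/(4\kappa^2)$ and the claim is immediate. Otherwise, (B.3) and $\rho_t-\rho=\rho ut-\delta$ give $|\zeta|\le C(\kappa)\|f\|(u^2+\delta)$. The claim follows from (B.1) and the equality in (B.2).

*Part (b).* By (6), $\Phi$ is increasing and concave. Hence $\Phi(\rho_t)$ is concave in $t$, and $\zeta$ is convex. Also $\zeta(0)=0$, and (B.3) gives

$$\zeta\ge\frac{(\rho_t-\rho)^2}{8\kappa^2}+\delta\ge0.$$

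Thus $\zeta$ is nondecreasing, and

$$u^2t^2\le(\rho ut)^2\le2(\rho_t-\rho)^2+2\delta^2\le16\kappa^2\zeta(t).$$

Apply (7) to $g$, and use $\int_{1/4}^{1/2}\zeta\ge\frac12\int_0^{1/2}\zeta\ge\frac12\int_0^{1/2}\delta$. This yields

$$R(f^+,g^-)\le-\tfrac14|(W\setminus L)\cap\{t\le\tfrac12\}|-250\kappa^5u^2 .$$

The symmetric bound holds for $R(f^-,g^+)$. Finally, (B.1) and (6) give

$$R(f^+,g^+)\le192\kappa^5(u^2+v^2)-|\Gamma\cap(W\setminus L)|.$$

Adding the three bounds proves (b). □

## Appendix C. Proof of Proposition 3

All implied constants here are absolute. Take $k=\lceil C_1(d+\log\kappa)\rceil$, with $C_1$ large.

*Step 1: a polynomial peak.* The construction uses a power of a Chebyshev polynomial, as in Jackson's kernels. Let $\omega=64$, let $h$ be the least odd integer at least $2\omega\kappa$, and put

$$S(s)=\sin\big(h\arcsin(\omega s/h)\big).$$

This is an odd polynomial of degree $h$. On $[0,\kappa]$,

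$$|S|\le\min(1,\,1.2\,\omega s),\qquad|S'|\le1.2\,\omega,\qquad|S''|\le2\omega^2 .$$

Also $S(s_0)=1$ for some $s_0\in[1/\omega,\pi/(2\omega)]$. Choose $j\in\{k-1,k\}$ with the parity of $a$, and set

$$\chi(s)=4^k\,\frac{S(s)^{2k}}{(\omega s)^j}.$$

Since $2k-j-a$ is even and nonnegative, $N(x)=|x|^{-a}\chi(|x|)$ is a nonnegative polynomial on $\mathbb R^a$. Three estimates hold:

$$\int_0^{1/4}s\chi\ge c\,2^k/k, \tag{C.1}$$

$$\chi/s+|\chi'|=O(5^k)\quad\text{on }(0,1], \tag{C.2}$$

$$\chi+|\chi'|+|\chi''|=O(3^{-k})\quad\text{on }[\tfrac14,\kappa]. \tag{C.3}$$

For (C.1), on $[s_0-1/(4\omega k),s_0]$ one has $S^{2k}\ge(1-0.3/k)^{2k}\ge0.4$ and $\omega s\le2$. For (C.2), differentiate and use $|S|^i/(\omega s)^l\le1.2^l$ for $i\ge l$, which gives $O(k\,4.8^k)$. For (C.3), use $\omega s\ge16$, which gives $O(k^24^{-k})$.

*Step 2: admissible profiles.* Put

$$\psi(s)=\Big(3-\frac{s^2}{\kappa^2}\Big)\frac{\int_0^s\chi}{\int_0^\kappa\chi}.$$

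For $(\lambda,\ell)\in\mathbb R\times\mathbb R^a$ with $|\lambda|+|\ell|\le\frac12$, define

$$P(x)=|x|^{1-a}(\psi-\chi')(|x|)+(\lambda+\langle\ell,x\rangle)N(x).$$

Both $\psi$ and $\chi'$ are $s^{a-1}$ times an even polynomial. So $P$ is a polynomial, of degree at most $2kh=O(\kappa k)$. Its profiles are

$$P_\theta=\psi-\chi'+\big(\lambda/s+\langle\ell,\theta\rangle\big)\chi .$$

By (C.1) and (C.3), $P_\theta$ differs from $3-s^2/\kappa^2$ by $O(\kappa3^{-k})$ in $C^1[\frac14,\kappa]$. This gives (6).

Let $\zeta$ be as in Definition 4. Convexity gives $\zeta'\ge\zeta/s$ almost everywhere. Integrating by parts and using $\psi\ge0$,

$$\int_0^{1/4}P_\theta\zeta\ge-\chi(\tfrac14)\zeta(\tfrac14)+\frac12\int_0^{1/4}\frac{\chi\zeta}s .$$

Moreover,

$$\int_{1/4}^{1/2}P_\theta\zeta\ge\int_{1/4}^{1/2}\zeta,\qquad\chi(\tfrac14)\zeta(\tfrac14)\le4\chi(\tfrac14)\int_{1/4}^{1/2}\zeta\le\frac12\int_{1/4}^{1/2}\zeta .$$

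Now (7) follows from (C.1), because $c\,2^k/k\ge8000\kappa^7$. Every profile $P_\theta$ is therefore admissible.

*Step 3: centering.* Let $w:\mathbb R^a\to[0,1]$ be measurable, zero outside $\kappa B_a$, and at least $1-5^{-k}$ on $B_a$. We claim that $(\lambda,\ell)$ can be chosen so that

$$\int Pw=0,\qquad\int_{K_1}xP=0. \tag{C.4}$$

Put $I_0=\int_0^1\chi/s$ and $I_1=\int_0^1s\chi$, so that $I_0\ge I_1\ge c\,2^k/k$. Let $\Omega$ be the area of the unit sphere. Split the radial integrals at $s=1$. On $[0,1]$, (C.2) gives $P_\theta(1-w)=O(1)$, and on $[1,\kappa]$ one has $|P_\theta|\le4$. Therefore

$$\frac1\Omega\int Pw=I_0\lambda+E_0,\qquad\frac1\Omega\int_{K_1}xP=\frac{I_1}a\,\ell+E_1,$$

where $E_0=O(\kappa)$ and $|E_1|=O(\kappa^2)$ depend continuously on $(\lambda,\ell)$. The map $(\lambda,\ell)\mapsto-(E_0/I_0,\,aE_1/I_1)$ sends $\{|\lambda|+|\ell|\le\frac12\}$ into itself. A Brouwer fixed point gives (C.4).

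*Step 4: conclusion.* Construct $P$ with $w=1_{K_1}$. Construct $Q$ in the same way on $\mathbb R^b$, with either $w=1_{K_2}$ or

$$w(y)=\frac{\int_{\{x:(x,y)\in K\}}N}{\int_{\kappa B_a}N}.$$

The second weight is allowed. Indeed, for $|y|\le1$ the slice contains $B_a$, so $1-w(y)=O(\kappa k6^{-k})$, which is at most $5^{-k}$. These two choices give the two conditions in (9). In both cases (4) holds, and (8) follows from (5) and Lemma 2(b). □

## Appendix D. Proof of Theorem 5

(i) Apply Proposition 3 with $2\kappa$ in place of $\kappa$, and with the first condition in (9). Take $C_0$ large enough that $r$ is at least twice the degree bound. Since $\mathbb E[N(X)Q(Y)]=0$,

$$\mathbb EQ=-\frac{\operatorname{Cov}(N,Q)}{\mathbb EN}.$$

Here $\mathbb EN\ge c(d,\kappa)>0$, by $(S_\kappa)$. Hence (8) and (2) give

$$\frac D{4|K|}\le-\mathbb E[PQ]=-\operatorname{Cov}(P,Q)-\mathbb EP\,\mathbb EQ\le C(d,\kappa)\Delta_r .$$

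By (3), the law of $(X,Y)$ is within $C\sqrt{\Delta_r}$, in total variation, of the uniform law on $K_1\times K_2$. The same then holds for the product of its marginals, which proves (10).

(ii) Combine (i) with Lemma 1(ii).

(iii) If $\Delta_{2d}\le c(d)$, combine (i) with Lemma 1(iii). Separate linear changes preserve $\tau$, and they change the cumulants used in (i) by factors bounded in terms of $d$. If $\Delta_{2d}>c(d)$, then (10) follows from $\tau\le1$.

Finally, a uniform law on a convex body has independent blocks exactly when the body is a product. □

## Appendix E. Proof of Theorem 4

It suffices to fix $a,b$ and to take $m\ge1$. By Lemma 1, after a fixed dilation all supports satisfy $(S_{\kappa/2})$ for a fixed $\kappa$. The oscillation bound and the normalization of the density bound $V$ on $B_a\times B_b$, and hence bound its coefficients. Write

$$V=V_1(x)+V_2(y)+H(x,y),\qquad H=\sum_{|\alpha|,|\beta|\ge1}H_{\alpha\beta}\,x^\alpha y^\beta,$$

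where $V_2(0)=0$ and $\alpha,\beta$ now denote multi-indices. Put $w_i=e^{V_i}$. The functions $w_i^{\pm1}$ are uniformly bounded in $C^2$. Let $|H|=\max|H_{\alpha\beta}|$ and $\varepsilon=\sqrt D+|H|$.

Suppose that no pair $(r,C)$ works. By (2), for each $r$ there is then a law with $\tau>0$ and

$$|\operatorname{Cov}(f,g)|\le r^{-1}\tau^2\|f\|_\infty\|g\|_\infty \tag{E.1}$$

for all polynomials $f(X),g(Y)$ of degree at most $r$. The symbols $o$ and $O$ refer to this sequence as $r\to\infty$.

*Step 1: $\varepsilon\to0$.* By Blaschke's selection theorem, pass to a subsequence along which $K$ and $V$ converge. All mixed moments of the limit factorize. Since it has compact support, its blocks are independent. Thus the limit body is a product, and $H\to0$.

A supporting form of this product at $(\rho\theta,0)$ has zero $y$-component. Hence $u\to0$ pointwise, and likewise $v\to0$. Radial functions converge, so $|W\setminus L|\to0$. Dominated convergence gives $D\to0$.

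By (3), the law is within $O(\varepsilon)$, in total variation, of the product measure $w_1w_21_{K_1\times K_2}$. Consequently $0<\tau=O(\varepsilon)$, and

$$\mathbb E[F/w_1]=\int_{K_1}F\int_{K_2}w_2+O(\varepsilon\|F\|_\infty). \tag{E.2}$$

The symmetric formula holds for functions of $Y$.

Bounded subsets of $C^2$ are precompact in $C^1$, and polynomials are dense in $C^1$. So functions bounded in $C^2$ have polynomial approximations of degree at most $r$ with $C^1$-error $o(1)$. With (E.1) and $\tau=O(\varepsilon)$, this gives

$$\operatorname{Cov}(f,g)=o(\varepsilon)\qquad\text{for }f,g\text{ bounded in }C^2. \tag{E.3}$$

*Step 2: $|H|=o(\sqrt D)$.* For $|\alpha|\le m$, fix a smooth function $z_\alpha$ supported in $B_a$ such that $\int z_\alpha x^{\alpha'}=\delta_{\alpha\alpha'}$ for $|\alpha'|\le m$. Fix $\tilde z_\beta$ on $B_b$ in the same way. For $|\alpha|,|\beta|\ge1$,

$$\mathbb E\Big[\frac{z_\alpha}{w_1}\frac{\tilde z_\beta}{w_2}\Big]=\int z_\alpha\tilde z_\beta e^H=H_{\alpha\beta}+O(|H|^2). \tag{E.4}$$

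Both factors have mean $O(\varepsilon)$, by (E.2). So (E.3) gives $|H|=o(\varepsilon)$. It follows that $\varepsilon^2\sim D$, and in particular that $D>0$ eventually.

*Step 3: second-order estimates.* Call $F$ *centered* if $\int_{K_1}F=0$ and $\int_{K_1}xF=0$, and likewise for $G$ on $K_2$. Let $H^*$ be the part of $H$ with $|\alpha|,|\beta|\ge2$. For centered $F,G$, expand $e^H$ and use (3):

$$\int_KFGe^H=\int_KFG+\int_{K_1\times K_2}FGH^*+o(D)\,\|F\|_\infty\|G\|_\infty. \tag{E.5}$$

The error is $o(D)$ because $|H|\sqrt D+|H|^2=o(D)$. By (5), Lemma 2(a) and (E.2),

$$|\operatorname{Cov}(F/w_1,G/w_2)|\le C\|F\|_{C^1}\|G\|_{C^1}(D+|H^*|). \tag{E.6}$$

Now let $F,G$ be centered and bounded in $C^2$. Approximate $F/w_1$ in $C^1$ by a polynomial $f$ of degree at most $r$. Adding an affine function of size $o(1)$ makes $w_1f$ centered, since the Gram matrix of affine functions for $w_11_{K_1}$ is uniformly positive definite. Do the same for $G$. Apply (E.1) to the two polynomials and (E.6) to the remainders. This gives

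$$\operatorname{Cov}(F/w_1,G/w_2)=o(D+|H^*|).$$

It remains to control the product of the means. The pair $(F,\tilde z_0)$ satisfies (4), so by Lemma 2(a),

$$\mathbb E\Big[\frac F{w_1}\frac{\tilde z_0}{w_2}\Big]=\int_KF\tilde z_0+O(|H|)=O(D)+o(\varepsilon)=o(\varepsilon).$$

The mean of $\tilde z_0/w_2$ is bounded away from zero, by (E.2). So (E.3) gives $\mathbb E[F/w_1]=o(\varepsilon)$. Since $\mathbb E[G/w_2]=O(\varepsilon)$, it follows that

$$\int_KFGe^H=o(D+|H^*|). \tag{E.7}$$

*Step 4: contradiction.* For $|\alpha|,|\beta|\ge2$, the functions $z_\alpha,\tilde z_\beta$ are centered. Comparing (E.4) with (E.7) gives $|H^*|=o(D)$. Then (E.5) and (E.7) show that $\int_KFG=o(D)$ for all centered $F,G$ bounded in $C^2$.

Proposition 3, with the second condition in (9), supplies such a pair with $\int_KPQ\le-D/4$. This contradiction proves (10). For the last assertion of the theorem, note that if $\Delta_r=0$ with $r\ge2$, then $(X,Y)$ can be standardized by separate affine changes of $X$ and $Y$. □

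## Appendix F. Proof of Theorem 6

Let $k=\lceil d+M\rceil$. Choose $r_0\ge100k$ large enough for (10) to hold in all dimensions up to $d$. Theorem 5 gives the stated orders for uniform sources.

The form $\mathcal L_r$ is a sum of squared tensor norms, so it is equivariant under orthogonal changes of basis. One may thus assume $\mathbf A=\mathbf I$. A cumulant matrix then vanishes unless its $l-2$ fixed indices belong to one source $i$. In that case only its $(i,i)$ block can be nonzero. Therefore

$$\mathcal L_r(\mathbf Z)=\sum_i\sum_{\mathbf Q}\Big(\|\mathbf Z_{ii}\mathbf Q-\mathbf Q\mathbf Z_{ii}\|_F^2+2\sum_{j\ne i}\|\mathbf Q\mathbf Z_{ij}\|_F^2\Big), \tag{F.1}$$

where $\mathbf Q$ runs over the cumulant matrices of $\mathbf s_i$ of orders $3$ to $r$.

*Off-diagonal blocks.* For a unit vector $z$, put $\xi=\langle z,\mathbf s_i\rangle$. By the Cauchy–Schwarz inequality,

$$\sum_{\mathbf Q}|\mathbf Qz|^2\ge\sum_{l=3}^{100k}\operatorname{cum}_l(\xi)^2 .$$

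Lemma 1(i) gives $\|\xi\|_{L^{100k}}\le4\|\xi\|_{L^{2k}}$. A standard Gaussian variable violates this inequality, since its two norms are at least $\sqrt{50k/e}>4\sqrt k$ and at most $\sqrt k$, respectively. Moments are continuous functions of cumulants, so the last sum is at least some $c(k)>0$. Applying this to each column gives

$$\sum_{\mathbf Q}\|\mathbf Q\mathbf Z_{ij}\|_F^2\ge c(k)\|\mathbf Z_{ij}\|_F^2.$$

*Diagonal blocks.* Let $n_i\ge2$, and work in an eigenbasis of $\mathbf Z_{ii}$. The commutator multiplies each entry of $\mathbf Q$ by a difference of two eigenvalues. Split the basis at the largest gap $\gamma$ between consecutive eigenvalues. Cross-cumulants of order 2 vanish, and every other cross-cumulant of order at most $r$ appears with a factor of modulus at least $\gamma$. By (10),

$$\sum_{\mathbf Q}\|\mathbf Z_{ii}\mathbf Q-\mathbf Q\mathbf Z_{ii}\|_F^2\ge\gamma^2\Delta_r^2\ge C^{-4}\gamma^2\tau_*^4 .$$

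Also $\operatorname{dist}_F(\mathbf Z_{ii},\mathbb R\mathbf I)^2\le d^3\gamma^2$. Summing in (F.1) bounds $\mathcal L_r(\mathbf Z)$ below by $c\tau_*^4$ times the squared distance to the block-scalar matrices. Since $\mathcal L_r$ vanishes on those matrices, (11) follows. □

## Appendix G. Proofs of Lemma 7 and Theorem 8

*Proof of Lemma 7.* Property $(P_r)$ persists under small Hausdorff perturbations, by compactness of the unit sphere of polynomials. Symmetric convex bodies can be approximated by smooth symmetric ones of positive curvature [17], so assume that $K_0$ is of this kind. Let $\rho$ be its radial function.

Let $\mathbf f=(f_1,\dots,f_q)$ be a basis of the even polynomials of degree at most $r$ with zero integral over $K_0$. For smooth even functions $g$ on the sphere, put

$$Tg=\int\mathbf f(\rho\theta)\,\rho^{a-1}g(\theta)\,d\theta\in\mathbb R^q .$$

The image of the strictly positive functions $g$ is a convex cone. By $(P_r)$ it lies in no closed half-space through the origin, so it equals $\mathbb R^q$. Choose $g_0>0$ with $Tg_0=0$, and $g_1,\dots,g_q$ with $Tg_i=\mathbf e_i$.

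Consider the integral of $\mathbf f$ over the star body with radial function $\rho-\lambda g_0-\sum c_ig_i$. It vanishes at $(\lambda,c)=0$, where its derivatives in $\lambda$ and $c$ are $0$ and $-\mathbf I$. The implicit function theorem gives a smooth curve $c(\lambda)$, with $c(0)=c'(0)=0$, along which the integral stays zero. The resulting symmetric bodies all have the same normalized moments up to order $r$. Let $\gamma_\lambda$ be their gauges, and put

$$\Theta(x,y)=\gamma_{\eta y^2}(x)^2,\qquad K=\{(x,y):|y|\le1,\ \Theta(x,y)\le1\}$$

for small $\eta>0$. The claims on symmetry, closeness and conditional moments follow.

To check convexity, note that $\partial_\lambda\gamma_\lambda^2=2|x|^2g_0/\rho^3$ at $\lambda=0$. Together with positive curvature, this gives, for $x\ne0$ and $|y|\le1$,

$$\Theta_{xx}\succeq c_0\mathbf I,\qquad|\Theta_{xy}|=O(\eta|x|),\qquad\Theta_{yy}\ge c_0\eta|x|^2,$$

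with $c_0>0$ independent of $\eta$. For small $\eta$ the Hessian is thus positive definite. Since $a\ge2$, segments avoiding $\{x=0\}$ are dense, so $\Theta$ is convex by continuity. Hence $K$ is convex.

If the uniform law were reducible, $K$ would be a linear image of a product of two convex bodies. Every boundary point would then lie on a nondegenerate segment contained in the boundary. This is impossible at a point with $\Theta=1$ and $|y|<1$, where the Hessian is positive definite. □

*Proof of Theorem 8.* Put $a=d-1$ and $r=\lfloor cd\rfloor$. The construction uses the fact that exponentially many random points of a ball are in convex position, studied by Bárány and Füredi [3]. Integrals and $L^2$ norms below refer to the uniform probability on $B_a$.

Let $J=\binom{a+2+2r}{2r}$. Choose $c$ so small that $J\le1.01^a$ for large $a$. Polynomials of degree at most $2r$ on $\mathbb R^a$ form a space of dimension at most $J$, and they satisfy

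$$\sup_{B_a}|g|\le\sqrt J\,\|g\|_2. \tag{G.1}$$

Indeed, the uniform law on $B_a$ is a projection of the uniform law on the unit sphere of $\mathbb R^{a+2}$. On that sphere, by rotation invariance, the squares of an orthonormal basis of polynomials of degree at most $2r$ sum to the dimension of the space, which is at most $J$.

Draw $\nu=\lceil1.1^a\rceil$ independent uniform points $z_i$ in $B_a$. For $|z|\le1$, the set $\{x\in B_a:|\langle z,x\rangle|>0.8\}$ lies in two balls of radius $0.6$. So, except with probability at most $\nu\,0.9^a+2\nu^2\,0.6^a\to0$,

$$|z_i|\ge0.9,\qquad|\langle z_i,z_j\rangle|\le0.8\quad(i\ne j).$$

Summing variances over an orthonormal basis and using Markov's inequality, with probability at least $\frac12$,

$$\Big|\frac1\nu\sum_ig(z_i)-\int g\Big|\le\sqrt{2J/\nu}\,\|g\|_2\qquad\text{whenever }\deg g\le2r. \tag{G.2}$$

Fix points with all these properties, and put

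$$K_0=\{x\in B_a:|\langle z_i,x\rangle|\le|z_i|^2\text{ for all }i\}.$$

Then $0.9B_a\subset K_0\subset B_a$, every $z_i$ lies on $\partial K_0$, and $B_a\setminus K_0$ has probability at most $2\nu\,0.6^a$.

Suppose that $f$ has degree at most $r$, has zero integral over $K_0$, is nonnegative on $\partial K_0$, and satisfies $\|f\|_2=1$. Apply (G.2) to $f^2$ and to $f$, and use (G.1):

$$1-J\sqrt{2/\nu}\le\frac1\nu\sum_if(z_i)^2\le\frac{\sqrt J}\nu\sum_if(z_i)\le2J\nu\,0.6^a+J\sqrt{2/\nu}.$$

As $a\to\infty$, the left side tends to 1 and the right side to 0. So $K_0$ has property $(P_r)$ for large $a$. Lemma 7, followed by a dilation by 2, gives the required body.

For the second assertion, take $K_0=[-1,1]^4$. Let $f$ be a polynomial of degree at most 2, with zero integral, that is nonnegative on $\partial K_0$. Its average over signed permutations of the coordinates is a multiple of $|x|^2-\frac43$. This function takes both signs on $\partial K_0$, so the average is zero. Hence $f$ vanishes on $\partial K_0$, and $f=0$. Thus $(P_2)$ holds.

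For the body of Lemma 7, symmetry gives $\operatorname{Cov}(X^\alpha,Y^j)=0$ unless $|\alpha|$ and $j$ are both even and positive. Up to order 5 this leaves only $|\alpha|=j=2$, which Lemma 7 covers. Hence $\Delta_5=0$. □
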